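# Exact Cooperative Output Regulation of Unknown First-Order Lipschitz Agents with Unknown Input Delays and Arbitrary Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative output regulation (COR) of first-order nonlinear multi-agent systems with constant input delays and periodic event-triggered sensing. The leader is marginally stable and is the root of a directed spanning tree. Zheng, Ahn, Jiang, Yan and Shi solved this problem for known nonlinearities. They obtained practical regulation under a small delay mismatch, and exact regulation from sampled data under a known delay and fast sampling. We prove that none of these requirements is needed for exact regulation. For every sampling period and every triggering threshold that tends to zero, one distributed control law drives all regulation errors to zero, also between samples. It works for all globally Lipschitz nonlinearities, nonzero input gains, constant delays and initial data, without bounds on any of them. The inputs are unconstrained and may vary between samples, and there is no persistent disturbance. First, a finite experiment identifies a follower well enough to keep it bounded. Second, vanishing probes expose the motion hidden between samples. Finally, we show that the result fails for second-order followers and for ramp leaders. We also show that no deterministic controller guarantees exponential convergence under all measurement errors within an exponentially decaying bound. The main result is an existence theorem and gives no rate or transient bound.

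## I. Introduction

In the COR problem, the followers of a multi-agent system (MAS) must track a leader to which only some of them are connected [2]. A standard solution gives each follower a distributed observer of the leader and a local tracking controller [3]. Periodic event-triggered mechanisms (PETMs) make such designs suitable for digital networks, because they test the transmission condition only at sampling instants [4].

Long input delays are usually compensated by predictor feedback [5]. Zheng et al. [1] combined a predictor with PETMs for followers $\dot X_i=f_i(X_i)+U_i(t-D_i)$, where $f_i$ is known and has a bounded derivative. Their main result [1, Theorem 2] uses continuous measurements and a sufficiently accurate estimate of $D_i$. It gives exponential convergence to a neighborhood of zero whose size depends on the mismatch. Their result for event-triggered sensing [1, Theorem 3] needs the exact delay and a sufficiently small sampling period.

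Several of these requirements have been relaxed separately. With a known model and delay, arbitrarily slow sampling is possible [6]. Delay-adaptive predictors treat known nonlinear plants, with local guarantees when the actuator state is unmeasured [7], [8]. The data-driven regulator of [9] identifies the delay of a linear plant from the actuator state and known parameter bounds. The design of [10] treats perturbed nilpotent systems with a known delay bound. For unknown nonlinearities, funnel control achieves asymptotic tracking with continuous, undelayed feedback [11], and its sampled versions need a sufficiently high sampling rate [12]. High-frequency dither gives semiglobal practical tracking [13].

There are also negative results. In discrete time, feedback cannot stabilize all scalar plants whose unknown nonlinearity has Lipschitz size $3/2+\sqrt2$ [14]. Under a zero-order hold, a similar obstruction appears when the product of the uncertain growth slope and the sampling period is large [15]. *We know of no earlier result, even for a single agent, that gives exact tracking with an unknown Lipschitz nonlinearity, an unknown long delay and an arbitrary fixed sampling period.*

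Three difficulties have to be overcome.

1) The state may grow while data are collected, and it may leave the region in which the nonlinearity has been learned.

2) Zero error at the sampling instants does not imply zero error between them. If the sampling period is a multiple of the leader's period, the sensor sees only one phase of the reference.

3) Exact tracking requires a whole function to be learned, yet the excitation must vanish.

The contributions are as follows.

- We construct an experiment that identifies the delay, the gain and the nonlinearity on $[-A,A]$ to any fixed relative accuracy, and that ends with the state in $[-A/2,A/2]$.
- We prove that the responses of two consecutive samples to arbitrarily small probes determine the trajectory between those samples and the nonlinearity along it.
- For first-order Lipschitz followers and a marginally stable leader, we obtain global exact COR with no model knowledge and no restriction on the sampling periods (Theorem 1). This removes the known nonlinearity, the mismatch bound and the residual error from [1, Theorem 2]. It also removes the known delay and the fast sampling from [1, Theorem 3].
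- Unlike [1], we obtain neither an exponential rate nor a high-order extension. Theorem 2 shows that neither is available in the setting of Theorem 1.

Several design principles are borrowed. Keeping the models that agree with the data is the idea of set-membership identification [16] and consistent-model control [17]. Switching through a growing family of hypotheses comes from universal adaptive control [18]. Diminishing excitation appears in [19], and experiments that separate two rival models appear in [20].

*Notations.* Norms are Euclidean or induced, and $1_I$ is the indicator function of $I$. A $\mu$-net of an interval is a finite subset that has a point within distance $\mu$ of each point of the interval. Differential equations are understood in the sense of Carathéodory.

## II. Problem formulation

The leader and the $N$ followers are

$$\dot v=Sv,\qquad y_0=Fv,\qquad F=[1,0,\dots,0], \tag{1}$$

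$$\dot X_i=f_i(X_i)+b_iU_i(t-D_i),\qquad e_i=X_i-y_0, \tag{2}$$

with $X_i,U_i\in\mathbb R$. Only the leader's neighbors have direct access to $S$ and $v$. Edge $(j,i)$ of the directed graph $\mathcal G$ can carry a message at the multiples of its own period $T^{ij}>0$.

**Assumption 1.** $S$ is diagonalizable over $\mathbb C$ and its eigenvalues lie on the imaginary axis.

**Assumption 2.** $\mathcal G$ has a directed spanning tree rooted at the leader.

**Assumption 3.** Each $f_i$ is globally Lipschitz, and $b_i\ne0$ and $D_i\ge0$ are constants.

Assumption 1 spells out the marginal stability used in [1]. The followers of [1] are the case of smooth $f_i$ and $b_i=1$. Here $f_i$, $b_i$ and $D_i$ are unknown, and no bounds on them are given. The initial data are $X_i(0)$ and a bounded measurable input history on $[-D_i,0)$. They are arbitrary and unknown.

Sensor $i$ samples on $\Xi_i=\{0,T_i,2T_i,\dots\}$, where $T_i>0$ is arbitrary. Let $\delta_i:\Xi_i\to[0,\infty)$ be a known threshold that tends to zero. At each $t\in\Xi_i$, the controller has a number $Y_i(t)$ with

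$$|Y_i(t)-X_i(t)|\le\delta_i(t). \tag{3}$$

This covers the sensor PETM of [1]. To see this, let $\phi_i=X_i-\eta_i$, where $\eta_i$ is any signal shared by the sensor and the controller, such as an estimate of $y_0$. The sensor sends $\phi_i$ at $\tau_0=0$ and at

$$\tau_{l+1}=\inf\{t\in\Xi_i:\ t>\tau_l,\ |\phi_i(t)-\phi_i(\tau_l)|>\delta_i(t)\}.$$

Then $Y_i(t)=\phi_i(\tau_l)+\eta_i(t)$ satisfies (3) for $\tau_l\le t<\tau_{l+1}$.

**Problem 1.** Find a causal distributed control law, independent of $f_i,b_i,D_i$, such that $\lim_{t\to\infty}e_i(t)=0$ for every $i$, all initial data and all measurements satisfying (3). The limit is over real $t$.

## III. Distributed observer

The control law can use any observer whose estimates are bounded and satisfy

$$\hat S_i(t)\to S,\qquad \hat v_i(t)-v(t)\to0. \tag{4}$$

One may use the observer of [1], under its condition on gains and periods. To keep the paper self-contained, we note that ordinary flooding gives (4) for all periods.

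Initially only the leader is informed, and uninformed followers set $\hat S_i=0$ and $\hat v_i=0$. An informed agent sends its current matrix and state once on each outgoing edge, at the next sampling instant of that edge. A follower becomes informed when it receives its first message. It copies the message and then runs $\dot{\hat v}_i=\hat S_i\hat v_i$.

**Proposition 1.** Under Assumption 2, $\hat S_i=S$ and $\hat v_i=v$ for $t\ge N\max T^{ij}$.

*Proof.* Informed agents hold exact values. Each edge of the spanning tree adds at most $\max T^{ij}$ to the waiting time, and the tree has depth at most $N$. ∎

## IV. Control law

Given (4), the followers can be treated separately, so we drop the index $i$. Write $\delta_{\max}=\max\delta$, and let $\mathcal R$ be the closure of $y_0([0,\infty))$.

### A. Design of the control law

A *model* is a triple $\theta=(g,\beta,d)$, and the true model is $\theta^*=(f,b,D)$. Let $x_\theta(t;s,y,u)$ be the solution of

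$$\dot x(t)=g(x(t))+\beta u(t-d),\qquad x(s)=y.$$

For integers $n\ge1$, let

$$\mathcal C_n=\{\theta:\ g\text{ is }n\text{-Lipschitz},\ |g(0)|\le n,\ 1/n\le|\beta|\le n,\ 0\le d\le n\}.$$

With locally uniform convergence of $g$, this set is compact by the Arzelà–Ascoli theorem. Let $\mathcal K_n(t)$ consist of those $\theta\in\mathcal C_n$ for which

$$|x_\theta(s';s,Y(s),U)-Y(s')|\le\delta(s')+\mathrm e^{n(s'-s)}\delta(s) \tag{5}$$

whenever $s,s'\in\Xi$ and $n\le s<s'\le t$. These tests involve only inputs issued by the controller. The sets $\mathcal K_n(t)$ are compact by Lemma 1 in Appendix A, and they decrease with $t$. Denote their intersection by $\mathcal K_n(\infty)$. By (3) and Gronwall's inequality,

$$\theta^*\in\mathcal C_n\ \Longrightarrow\ \theta^*\in\mathcal K_n(\infty). \tag{6}$$

The controller runs in stages $m=1,2,\dots$, beginning at $t=0$. Stage $m$ works on the hypothesis $\theta^*\in\mathcal C_m$. Let $L$ be the least multiple of $T$ with $L\ge m+1+T$, and set

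$$E=\mathrm e^{2mL},\qquad R=m^2E,\qquad \varepsilon=\frac1{50m^3E^2}. \tag{7}$$

Each stage opens with a scaled copy of the following experiment.

**Proposition 2.** There are a multiple $H$ of $L$, a number $\gamma\in(0,1]$ and a bounded piecewise continuous function $u^*$ that vanishes outside $[0,H-L)$, all depending only on $m$ and $T$, with the following property. Let $\theta=(g,\beta,d)$ and $\bar\theta=(\bar g,\bar\beta,\bar d)$ belong to $\mathcal C_m$, and let $|g(0)|,|\bar g(0)|,|y|,|\bar y|\le\gamma$. Put $x=x_\theta(\cdot\,;0,y,u^*)$ and $\bar x=x_{\bar\theta}(\cdot\,;0,\bar y,u^*)$. Then:

1) $|x(t+d)|\le1/2$ for $t\in[H-m,H]$.

2) If $|x-\bar x|\le\gamma$ on $\Xi\cap[0,H]$, then $|\beta-\bar\beta|$, $|d-\bar d|$ and $\max_{[-1,1]}|g-\bar g|$ are at most $\varepsilon$.

*Proof.* See Appendix B. ∎

Stage $m$ first applies $U=0$ for a time $L$. At the resulting instant $t_*$, it sets

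$$A=\max\left\{\frac{R+\delta_{\max}}{\varepsilon},\ \frac{m+|Y(t_*)|+(2+\mathrm e^{mH})\delta_{\max}}{\gamma}\right\} \tag{8}$$

and applies $U(t)=Au^*(t-t_*)$ until $t_0=t_*+H$. It then works on blocks $[t_k,t_{k+1})$, $k\ge0$, of length

$$\Lambda_k=\begin{cases}L+T,&k\in\{0,1,4,9,\dots\},\\ L,&\text{otherwise.}\end{cases} \tag{9}$$

The occasional longer blocks shift the schedule against the leader. Let $J_k=[t_{k+1}-T,t_{k+1}]$. At $t_k$, the controller takes four steps, resolving all choices by a fixed rule.

*1) Prediction.* Choose $\theta_k=(g_k,\beta_k,d_k)\in\mathcal K_m(t_k)$ and compute

$$P_k=x_{\theta_k}(t_k+d_k;t_k,Y(t_k),U),\qquad r_k(t)=F\mathrm e^{\hat S(t_k)(t-t_k)}\hat v(t_k).$$

The stage ends, and stage $m+1$ starts at $t_k$, if

$$\mathcal K_m(t_k)=\emptyset,\quad\text{or}\quad\max\{\|\hat S(t_k)\|,\|\hat v(t_k)\|\}>m,\quad\text{or}\quad\max\{|Y(t_k)|,|P_k|\}>A. \tag{10}$$

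Otherwise $|r_k|,|\dot r_k|\le R$ on $[t_k,t_k+2L]$.

*2) Nominal input.* On the block, define

$$z_k(t)=r_k(t+d_k)+\max\{0,1-t+t_k\}\big(P_k-r_k(t_k+d_k)\big),\qquad u_k=\frac{\dot z_k-g_k(z_k)}{\beta_k}. \tag{11}$$

Put $u_k=U$ before $t_k$. Under $u_k$, the state of the model $\theta_k$ at time $t+d_k$ is $z_k(t)$. Since $L\ge m+1+T$, it follows that

$$x_{\theta_k}(t;t_k,Y(t_k),u_k)=r_k(t),\qquad t\in J_k. \tag{12}$$

*3) Rival model.* Define

$$\Gamma_k(\theta)=|\beta-\beta_k|+|d-d_k|+\max_{t\in J_k}|g(r_k(t))-g_k(r_k(t))|,$$

$$\rho_k=\max\left\{\frac{\min\{1,\Gamma_k(\theta)\}}{n}:\ m\le n\le t_k,\ \theta\in\mathcal K_n(t_k)\right\}. \tag{13}$$

Let $(n_k,\bar\theta_k)$ attain this maximum. Larger classes are included because a false hypothesis $\theta^*\in\mathcal C_m$ might otherwise go undetected.

*4) Probe.* Let $\mathcal W(\Lambda,\rho)$ be the family of functions

$$w=a_11_{[0,\sigma_1)}+a_21_{[\sigma_1,\sigma_2)},\qquad |a_1|,|a_2|\le\rho,\quad 0\le\sigma_1\le\sigma_2\le\Lambda.$$

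Run both $\theta_k$ and $\bar\theta_k$ from $Y(t_k)$ at time $t_k$, with input $u_k+w(\cdot-t_k)$. Let $\Delta_k(w)$ be the larger of the absolute differences of their states at the two endpoints of $J_k$. Choose $w_k\in\mathcal W(\Lambda_k,\rho_k)$ to maximize $\Delta_k$, and apply

$$U(t)=u_k(t)+w_k(t-t_k),\qquad t\in[t_k,t_{k+1}). \tag{14}$$

Both maxima exist by compactness and Lemma 1. We can now state the main result.

**Theorem 1.** Consider the MAS (1)–(2) under Assumptions 1–3, with arbitrary periods $T^{ij},T_i>0$ and thresholds $\delta_i(t)\to0$. The control law above, with the observer of Proposition 1 or any other bounded observer satisfying (4), solves Problem 1. For each follower:

1) Only finitely many stages occur, and $X_i$ and $U_i$ are bounded.

2) $e_i(t)\to0$ and $U_i(t)-U_i^*(t)\to0$, where
$$U_i^*(t)=\frac{\dot y_0(t+D_i)-f_i(y_0(t+D_i))}{b_i}.$$

3) In the last stage, $d_k\to D_i$, $\beta_k\to b_i$, and $g_k\to f_i$ uniformly on $\mathcal R$.

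*Proof.* See Section IV-B. ∎

**Remark 1.** Theorem 1 is compatible with the impossibility results of [14], [15]. There the controller chooses one input value per sample. Here, as in [1], the input varies between samples, and Proposition 2 depends on this freedom.

**Remark 2.** The theorem establishes solvability, not practicality. The controller stores all data and optimizes over compact sets of functions. Its experiments use very large inputs, even if the follower starts on the reference. We claim no Lyapunov stability and no robustness to persistent disturbances.

### B. Proof of Theorem 1

The input is locally bounded and $f$ is globally Lipschitz, so the solution exists for all time. The first proposition shows that switching stops.

**Proposition 3.** If $\theta^*\in\mathcal C_m$ and $\|\hat S(t)\|,\|\hat v(t)\|\le m$ for all $t$, then stage $m$, once started, never ends.

*Proof.* See Appendix C. ∎

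These hypotheses hold for all large $m$, so there is a last stage. We fix it from now on, without assuming that $\theta^*\in\mathcal C_m$. The next proposition is the reason why slow sampling cannot hide a tracking error.

**Proposition 4.** Let $\theta,\bar\theta\in\mathcal C_n$, $\Lambda\ge d+1+T$, $\rho>0$, $y\in\mathbb R$ and $u\in L^\infty(-n,\Lambda)$. Put

$$x_w=x_\theta(\cdot\,;0,y,u+w),\qquad \bar x_w=x_{\bar\theta}(\cdot\,;0,y,u+w).$$

Suppose that $x_w=\bar x_w$ at the two instants $\Lambda-T$ and $\Lambda$ for every $w\in\mathcal W(\Lambda,\rho)$. Then $d=\bar d$, $\beta=\bar\beta$, and

$$x_0(t)=\bar x_0(t),\qquad g(x_0(t))=\bar g(x_0(t))\qquad\text{for all }t\in[\Lambda-T,\Lambda].$$

*Proof.* See Appendix D. ∎

By (4) and the boundedness of $v$,

$$\max_{[t_k,t_k+2L]}\big(|r_k-y_0|+|\dot r_k-\dot y_0|\big)\to0. \tag{15}$$

Together with Proposition 4, this gives convergence of the estimates.

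**Proposition 5.** In the last stage,

$$\rho_k\to0,\quad Y(t_k)-y_0(t_k)\to0,\quad d_k\to D,\quad\beta_k\to b,\quad\max_{\mathcal R}|g_k-f|\to0.$$

*Proof.* See Appendix E. ∎

It remains to treat the times between samples. Below, $o(1)$ refers to $k\to\infty$ and is uniform on the stated intervals.

The correction term in $z_k$ vanishes on $[t_k+1,t_{k+1})$. The $g_k$ are $m$-Lipschitz, so (11), (14), (15) and Proposition 5 give $U-U^*=o(1)$ on this interval. Since $L\ge m+1$, the same holds on $[t_k-m,t_k)$. The function $U^*$ is bounded and uniformly continuous. Hence, for $t\in[t_k,t_k+d_k)$,

$$g_k(y_0(t))+\beta_kU(t-d_k)=f(y_0(t))+bU^*(t-D)+o(1)=\dot y_0(t)+o(1).$$

Thus $y_0$ solves the predictor equation up to an error $o(1)$, and its initial value differs from $Y(t_k)$ by $o(1)$. Gronwall's inequality and (15) give $P_k-r_k(t_k+d_k)\to0$.

The correction term in (11) and its derivative therefore tend to zero. It follows that $U-U^*=o(1)$ on the whole block. Finally,

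$$\dot e=f(y_0+e)-f(y_0)+b\,(U-U^*)(t-D),$$

and $e(t_k)\to0$ by (3) and Proposition 5. Gronwall's inequality on each block gives $e(t)\to0$. Since $y_0$ and $U^*$ are bounded, so are $X$ and $U$. This proves Theorem 1. ∎

## V. Limits of the result

Theorem 1 gives no rate, treats first-order followers and assumes a bounded leader. The next result addresses these three restrictions.

**Theorem 2.** Consider one follower, with known $b=1$, $D>0$ and $T>0$, and zero initial data. Fix any deterministic causal controller, which may know the leader exactly.

1) Let $y_0=\sin t$ and $\delta(t)=\delta_0\mathrm e^{-\gamma_0t}$ with $\delta_0,\gamma_0>0$. There are $f\in C^\infty$ with $|f|,|f'|\le1$, and measurements satisfying (3), such that
$$\limsup_{t\to\infty}\mathrm e^{ct}|e(t)|=\infty\qquad\text{for every }c>0.$$

2) For $\ddot X=f(X)+U(t-D)$ and any leader, there is an affine $f$ for which $e(t)\not\to0$. This holds even if $X$ and $\dot X$ are measured exactly on $\Xi$.

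3) For the follower (2) and $y_0=t$, there is $f\in C^\infty$ with $|f|,|f'|\le1$ for which $e(t)\not\to0$. This holds even if $X$ is measured exactly and continuously.

*Proof.* See Appendix F. ∎

**Remark 3.** Part 1) uses the full error model (3), under which Theorem 1 is proved. It does not decide which rates are possible with exact samples or with one particular PETM.

## VI. Example

The following calculation illustrates the role of the probes. Take $y_0=\sin t$, $T=2\pi$, $b=1$ and $X(0)=0$, and let the acting input be $U(t-D)=\cos t$.

For the model $g=0$, the state is $\sin t$ and tracking is perfect. For the plant $f(X)=-X-\frac12$, the state is

$$X(t)=\tfrac12(\cos t+\sin t-1).$$

Both states vanish at every sampling instant. The data therefore confirm the wrong model and show zero error forever, although $e(t)=-1$ at every odd multiple of $\pi$.

Now let a constant probe $a\ne0$ act for one sampling period. The next sample changes by $2\pi a$ for the model and by $(1-\mathrm e^{-2\pi})a$ for the plant. An arbitrarily small probe thus separates them, once the threshold is small enough.

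## VII. Conclusions

For first-order globally Lipschitz followers and a marginally stable leader, exact COR needs no knowledge of the nonlinearities, gains or constant input delays. It is achievable at every sampling period, provided that the measurement tolerance vanishes and the inputs are unconstrained. The best attainable rate and an efficient implementation remain open.

## VIII. Appendix

### A. Two standard facts

**Lemma 1.** 1) Let $g$ be $n$-Lipschitz. Suppose that two solutions of $\dot p=g(p)+\beta u$ agree at time $0$ and that their inputs differ by $\omega$. Their difference at time $s\ge0$ equals

$$\beta\int_0^sK(t)\omega(t)\,dt\quad\text{for some }K\text{ with }\mathrm e^{-n(s-t)}\le K(t)\le\mathrm e^{n(s-t)}.$$

In particular, a pulse of height $a$ on $[s-\tau,s)$ changes $p(s)$ by $\beta a\tau(1+O(\tau))$.

2) Let $\theta_j\to\theta$ in $\mathcal C_n$ and $y_j\to y$. Let $u_j$ be uniformly bounded and converge weak-$*$ to $u$ in $L^\infty(-n,\Lambda)$. Then $x_{\theta_j}(\cdot\,;0,y_j,u_j)\to x_\theta(\cdot\,;0,y,u)$ uniformly on $[0,\Lambda]$.

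*Proof.* 1) The difference solves $\dot\zeta=\alpha(t)\zeta+\beta\omega$ with a measurable $\alpha$ such that $|\alpha|\le n$.

2) The primitives of the $u_j$ are equi-Lipschitz and converge pointwise, hence uniformly. Therefore $y_j+\beta_j\int_0^tu_j(s-d_j)\,ds$ converges uniformly in $t$. Also $g_j-g\to0$ uniformly along the limit solution. Subtract the integral equations and apply Gronwall's inequality. ∎

### B. Proof of Proposition 2

We first take $g(0)=\bar g(0)=y=\bar y=0$. We construct $u^*$ so that 1) holds with the bound $1/4$, and so that equal samples imply the bounds in 2) with $\varepsilon/2$. Constants in $O(\cdot)$ depend only on $m$ and $L$.

Put $q(t)=x(t+d)/\beta$ and $h(\xi)=g(\beta\xi)/\beta$, and define $\bar h$ likewise. Then $h$ is $m$-Lipschitz, $h(0)=0$, and

$$\dot q=h(q)+u^*,\qquad q(0)=0.$$

Divide time into slots of length $L$, and measure time from the start of the current slot. The sample at the end of a slot is $\beta q(L-d)$, where $L-d\in[1,L]$.

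*1) Delay and gain.* Let $\lambda\ge2m$. In slot $j\in\{1,2\}$, apply $a_j\mathrm e^{j\lambda t}$ with $a_j>0$. Suppose that the slot starts with $0\le q\le a_j/\lambda^2$. Then $q$ stays nonnegative, and comparison gives

$$\frac{a_j(\mathrm e^{j\lambda t}-\mathrm e^{-mt})}{j\lambda+m}\le q(t)\le\frac{a_j\mathrm e^{mt}}{\lambda^2}+\frac{a_j\mathrm e^{j\lambda t}}{j\lambda-m}.$$

The sample is therefore $\beta a_j(j\lambda)^{-1}\mathrm e^{j\lambda(L-d)}(1+O(1/\lambda))$. For large $\lambda$, equality of the samples of the two models yields

$$\beta/\bar\beta=\mathrm e^{j\lambda(d-\bar d)}(1+O(1/\lambda)),\qquad j=1,2.$$

Dividing these two relations gives $\mathrm e^{\lambda(d-\bar d)}=1+O(1/\lambda)$. Hence $\beta$ and $\bar\beta$ have the same sign, and

$$|\beta-\bar\beta|+|d-\bar d|=O(1/\lambda). \tag{16}$$

*2) Nonlinearity.* Take $\mu$-nets of $[-m,m]$ and $[-m^2,m^2]$. Assign one slot to each pair $(\xi,c)$ in their product, with its own parameter $\tau\in(0,1/2]$. In that slot, apply $\xi/\tau^2$ for a time $\tau^2$, then $-c$ for a time $\tau$, then $-\xi/\tau^2$ for a time $\tau^2$, and then zero. Suppose that the slot starts with $|q|\le\tau^2$.

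Let $V$ be the primitive of the two tall pulses. Then $|V|\le m$, $V=\xi$ on the middle piece, and $V=0$ after the third piece. The function $q-V$ has derivative $h(q)$ or $h(q)-c$, so Gronwall's inequality gives $q-V=O(\tau)$ on $[0,\tau+2\tau^2]$. Integrating this derivative, we get

$$q(\tau+2\tau^2)=\tau\,(h(\xi)-c)+O(\tau^2).$$

For the rest of the slot, $q$ keeps its sign and remains $O(\tau)$, because $h(0)=0$. Note that $\tau+2\tau^2\le1\le L-d$. Thus, if $\tau$ is small relative to $\mu$ and $|h(\xi)-c|\ge\mu$, the sample has the sign of $\beta(h(\xi)-c)$.

Suppose that $|h(\xi)-\bar h(\xi)|\ge4\mu$ at a net point $\xi$. Choose a net point $c$ within $\mu$ of the midpoint of these two values. The two samples in the slot $(\xi,c)$ then have opposite signs. Equal samples therefore imply $|h-\bar h|\le(4+2m)\mu$ on $[-m,m]$. Since $g(x)=\beta h(x/\beta)$ and $1/m\le|\beta|,|\bar\beta|\le m$, (16) gives

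$$\max_{[-1,1]}|g-\bar g|=O(\mu+1/\lambda). \tag{17}$$

*3) Choice of parameters.* Fix $\lambda$ and $\mu$ so that (16) and (17) are at most $\varepsilon/2$. Append one slot with zero input, and let $H$ be the total length.

Under its entry condition, each test leaves a terminal value of $q$ that tends to zero with its parameter $\tau$ or $a_j$, uniformly over the models. Choose these parameters from the last test to the first. Make the last one so small that $|\beta q|\le1/4$ in the appended slot. Make each earlier one so small that the entry condition of the next test holds. The first entry condition holds because $q(0)=0$.

*4) Small perturbations.* If no $\gamma>0$ worked for this $u^*$, there would be counterexamples with $\gamma\to0$. By compactness of $\mathcal C_m$ and Lemma 1-2), a subsequence would converge to a case with $g(0)=\bar g(0)=y=\bar y=0$. In the limit, either $|x(t+d)|\ge1/2$ somewhere on $[H-m,H]$, or the samples are equal and one of the three distances is at least $\varepsilon$. Both contradict the construction. ∎

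### C. Proof of Proposition 3

The first two conditions in (10) are excluded by (6) and the hypotheses. We exclude the third.

Scale states and inputs by $1/A$, which replaces a drift $g$ by $g(A\,\cdot)/A$. Compare the true trajectory after $t_*$ with the trajectory of $\theta_k$ started from $Y(t_*)$. By (3) and (5), their unscaled samples on $[t_*,t_0]$ differ by at most $(2+\mathrm e^{mH})\delta_{\max}$. The input vanishes on $[t_*-m,t_*)$, so (8) allows us to apply Proposition 2. For every block that is reached,

$$|\beta_k-b|\le\varepsilon,\qquad|d_k-D|\le\varepsilon,\qquad\max_{[-A,A]}|g_k-f|\le\varepsilon A. \tag{18}$$

Also $m,R,\delta_{\max}\le\varepsilon A$. Put $p(t)=X(t+D)$, so that $\dot p=f(p)+bU$. We show by induction that

$$|p|\le A/2\ \text{ on }[t_k-m,t_k],\qquad|U|\le4m^2A\ \text{ on }[t_k-m,t_k). \tag{19}$$

For $k=0$, this follows from Proposition 2-1) and the zero input in the last slot.

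Assume (19). Then $|Y(t_k)|\le A/2+\varepsilon A\le A$, and $|\dot p|\le6m^3A$ on $[t_k-m,t_k]$. The prediction $P_k$ is the value at $t_k$ of the solution of

$$\dot{\hat p}=g_k(\hat p)+\beta_kU,\qquad\hat p(t_k-d_k)=Y(t_k).$$

Since $X(t_k)=p(t_k-D)$, its initial error is

$$|Y(t_k)-p(t_k-d_k)|\le\delta_{\max}+6m^3A|d_k-D|\le7m^3\varepsilon A.$$

By (18), the two vector fields differ by at most $5m^2\varepsilon A$ along $p$. Gronwall's inequality over a time at most $m$ gives

$$|P_k-p(t_k)|\le12m^3E\varepsilon A\le A/4.$$

Thus $|P_k|\le3A/4$, and the stage does not end at $t_k$.

Now (11) gives $|z_k|,|\dot z_k|\le|P_k|+2R\le A$. Since $|w_k|\le1$, on the block we have $|U|\le m(A+m+mA)+1\le4m^2A$ and

$$|\dot p-\dot z_k|\le m|p-z_k|+|f(z_k)-g_k(z_k)|+|b-\beta_k||U|+m\le m|p-z_k|+6m^2\varepsilon A.$$

The block has length at most $2L$, so $|p-z_k|\le18m^3E^2\varepsilon A$ on it. On $[t_k+1,t_{k+1}]$, we have $|z_k|\le\varepsilon A$, and hence $|p|\le19m^3E^2\varepsilon A<A/2$. This interval contains $[t_{k+1}-m,t_{k+1}]$, which completes the induction. ∎

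### D. Proof of Proposition 4

*1) The delays agree.* Suppose that they differ, and call them $d_-<d_+$. Take the probe that equals $\rho$ on the nonempty interval $[\max\{0,\Lambda-d_+\},\Lambda-d_-)$ and vanishes elsewhere. By Lemma 1-1), it changes the state at $\Lambda$ of the model with delay $d_-$. It does not change that of the other model. The hypothesis cannot hold both for this probe and for $w=0$.

From now on put $p_w(s)=x_w(s+d)$, $\bar p_w(s)=\bar x_w(s+d)$ and

$$I=[s_0,s_1]=[\Lambda-T-d,\Lambda-d],\qquad s_0\ge1.$$

These functions solve undelayed equations, and their values at $s=0$ do not depend on $w$. By hypothesis, $p_w=\bar p_w$ at $s_0$ and at $s_1$.

*2) The gains agree.* A pulse of height $\rho$ on $[s_1-\tau,s_1)$ changes the two terminal values by $\beta\rho\tau+O(\tau^2)$ and $\bar\beta\rho\tau+O(\tau^2)$. Letting $\tau\to0$ gives $\beta=\bar\beta$.

*3) The gap does not depend on a constant probe.* For $|a|\le\rho/2$, write $p_a,\bar p_a$ for the responses to $w=a1_{[0,\Lambda)}$. Fix $s\in I$ and set $\psi(a)=\bar p_a(s)-p_a(s)$. For $\tilde a\in[-\rho/2,\rho/2]$ close to $a$, consider the admissible probes

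$$w^{(1)}=\tilde a1_{[0,s)},\qquad w^{(2)}=a1_{[0,s)}\pm\tfrac\rho2\,1_{[s-\tau,s)}.$$

By Lemma 1-1), $p_{\tilde a}(s)-p_a(s)=O(|\tilde a-a|)$. The pulse in $w^{(2)}$ changes $p_a(s)$ by $\pm\beta\rho\tau/2+O(\tau^2)$, continuously in $\tau$. By the intermediate value theorem, we can choose the sign and $\tau=O(|\tilde a-a|)$ so that $p_{w^{(1)}}(s)=p_{w^{(2)}}(s)$.

Both probes vanish after $s$, so these two solutions also agree at $s_1$. The hypothesis then gives $\bar p_{w^{(1)}}(s_1)=\bar p_{w^{(2)}}(s_1)$. By backward uniqueness, $\bar p_{w^{(1)}}(s)=\bar p_{w^{(2)}}(s)$.

Since $\beta=\bar\beta$, the pulse has the same first-order effect on both models. Therefore

$$\psi(\tilde a)=\bar p_{w^{(2)}}(s)-p_{w^{(2)}}(s)=\psi(a)+O(|\tilde a-a|^2).$$

Thus $\psi'\equiv0$. Denote the constant value of $\psi$ by $c(s)$.

*4) The gap is zero.* The inputs cancel in $\bar p_a-p_a$. Hence $c\in C^1(I)$ and

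$$\dot c(s)=\bar g(p_a(s)+c(s))-g(p_a(s))\qquad\text{for all }|a|\le\rho/2.$$

Because $s\ge1$, Lemma 1-1) and continuity in $a$ show that the values $p_a(s)$ cover the interval of radius $\kappa=|\beta|\rho\,\mathrm e^{-n}/2$ about $p_0(s)$. Consequently,

$$\dot c(s)=\bar g(\xi+c(s))-g(\xi)\qquad\text{whenever }s\in I,\ |\xi-p_0(s)|\le\kappa. \tag{20}$$

Suppose that $\dot c(s^*)=0$, and fix $\xi=p_0(s^*)$. Near $s^*$, (20) is an autonomous Lipschitz equation for $c$, and $c(s^*)$ is an equilibrium of it. By uniqueness, $c$ is constant near $s^*$.

The zero set of $\dot c$ is therefore open and closed in $I$. It is nonempty by Rolle's theorem, since $c(s_0)=c(s_1)=0$. Hence $c\equiv0$, and (20) gives $\bar g(p_0(s))=g(p_0(s))$ on $I$. ∎

### E. Proof of Proposition 5

Since (10) never occurs, $|Y(t_k)|\le A$ and $|z_k|,|\dot z_k|\le A+2R$. Thus $U$ and the $u_k$ are uniformly bounded. Translate each block so that it starts at time zero, and fix $n$. Every sequence of blocks then has a subsequence along which $\Lambda_k=\Lambda$ is constant, $Y(t_k)$ converges, and the translates of $u_k$ and $U$ converge weak-$*$ on $[-n,\Lambda]$. We say that the *data converge* along this subsequence.

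*1) Consistent models predict the samples.* Let $\vartheta_k\in\mathcal K_n(t_k)$ along any sequence of blocks. We claim that

$$\max_{t\in\{t_{k+1}-T,\,t_{k+1}\}}|x_{\vartheta_k}(t;t_k,Y(t_k),U)-Y(t)|\to0. \tag{21}$$

If not, pass to a subsequence along which this quantity stays away from zero, the data converge, and $\vartheta_k\to\vartheta$. The sets $\mathcal K_n(t)$ are closed and nested, so $\vartheta\in\mathcal K_n(\infty)$. By (5) and $\delta(t)\to0$, (21) holds with the fixed model $\vartheta$ in place of $\vartheta_k$. By Lemma 1-2), the predictions of $\vartheta_k$ and of $\vartheta$ have the same limit. This is a contradiction.

*2) The probes vanish.* Suppose that $\rho_k\ge\rho>0$ along a subsequence. By (13), $n_k\le1/\rho$ and $\Gamma_k(\bar\theta_k)\ge\rho$. Pass to a further subsequence along which $n_k=n$, the data converge, $\theta_k\to\theta$ and $\bar\theta_k\to\bar\theta$.

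Let $x_0$ be the trajectory of $\theta$ under the limits of $Y(t_k)$ and $u_k$. By (12) and Lemma 1-2), $r_k(t_k+\cdot)\to x_0$ uniformly on $[\Lambda-T,\Lambda]$. Therefore

$$|\beta-\bar\beta|+|d-\bar d|+\max_{[\Lambda-T,\Lambda]}|g(x_0)-\bar g(x_0)|\ge\rho.$$

By Proposition 4, some $w\in\mathcal W(\Lambda,\rho)$ separates the two limit models by an amount $\Delta>0$ at $\Lambda-T$ or at $\Lambda$. This probe is admissible in every block of the subsequence. Lemma 1-2) and the maximality of $w_k$ give $\liminf\Delta_k(w_k)\ge\Delta$.

On the other hand, $w_k$ is the probe that is actually applied. Applying (21) to $\theta_k$ and to $\bar\theta_k$ gives $\Delta_k(w_k)\to0$. This contradiction proves that $\rho_k\to0$.

By (12) and Lemma 1-1), the prediction of $\theta_k$ at $t_{k+1}$ under $U$ is $r_k(t_{k+1})+O(\rho_k)$. Hence (21) and (15) give $Y(t_{k+1})-y_0(t_{k+1})\to0$.

*3) The intervals $J_k$ cover the range of the leader.* We claim that, for every continuous function $\chi$,

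$$\max_{t\in J_k}|\chi(y_0(t))|\to0\quad\Longrightarrow\quad\chi=0\text{ on }\mathcal R. \tag{22}$$

By Assumption 1, the integer powers of $\mathrm e^{SL}$ are dense in a compact group. Any neighborhood of the identity has finitely many translates by these powers that cover the group. Hence, for each $\eta>0$, the set

$$Z_\eta=\{l\in\mathbb Z:\|\mathrm e^{SLl}-\mathrm{Id}\|<\eta\}$$

has bounded gaps.

Fix $t^*\ge0$, and choose $s^*\in\Xi$ with $t^*\in[s^*-T,s^*]$. By (9),

$$t_k=t_0+kL+(j+1)T\qquad\text{for }j^2<k\le(j+1)^2.$$

Thus the block endpoints contain arbitrarily long runs of consecutive points of $s^*+L\mathbb Z$. For infinitely many $k$, it follows that $t_{k+1}=s^*+lL$ with $l\in Z_\eta$. For these $k$, we have $t^*+lL\in J_k$ and

$$|y_0(t^*+lL)-y_0(t^*)|\le\eta\|v(t^*)\|.$$

Since $\eta$ is arbitrary, $\chi(y_0(t^*))=0$. This proves (22).

*4) The estimates converge.* By (13) and $\rho_k\to0$, we have $\Gamma_k(\theta)\to0$ for every $\theta\in\mathcal K_n(\infty)$ with $n\ge m$. By (6), this applies to $\theta^*$. Hence $d_k\to D$ and $\beta_k\to b$.

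Let $\theta=(g,b,D)$ be any limit point of $(\theta_k)$. It belongs to $\mathcal K_m(\infty)$. Along the full sequence, therefore,

$$\max_{t\in J_k}|g(r_k(t))-f(r_k(t))|\le\Gamma_k(\theta)+\Gamma_k(\theta^*)\to0.$$

By (15) and (22), $g=f$ on $\mathcal R$. This holds for every limit point, and $\mathcal C_m$ and $\mathcal R$ are compact. Hence $g_k\to f$ uniformly on $\mathcal R$. ∎

### F. Proof of Theorem 2

Fix $\varphi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, vanishes elsewhere, and satisfies $|\varphi|,|\varphi'|\le1$.

*1) No exponential rate.* We use a counting argument in the style of [21]. Let $Y(t)$ be $X(t)$ rounded down to a multiple of $\delta(t)$.

The measurement record up to $s\in\Xi$ determines the input before $s+T$. If $|f|\le1$, it therefore confines $X(s+T)$ to an interval of length $2T+\delta_0$. So $Y(s+T)$ has $O(\mathrm e^{\gamma_0s})$ possible values. Over all such $f$, there are at most $\mathrm e^{Ct^2}$ records up to time $t\ge1$, for some constant $C$.

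For $j\ge j_0$, put $s_j=4^j$ and $a_j=\mathrm e^{-2^j}$. Divide $[2^{-j-1},2^{-j}]$ into $s_j^3$ cells of width $h_j=2^{-7j-1}$. On the cell with left endpoint $\xi$, set

$$f(x)=\pm a_j\varphi\big((x-\xi)/h_j\big),$$

with an arbitrary sign for each cell. Set $f=0$ outside all cells. Since $a_jh_j^{-l}\to0$ for every $l$, all these functions are smooth. For large $j_0$, they satisfy $|f|,|f'|\le1$.

Let $\eta_j=\frac16a_jh_j\int\varphi$. Call a sign pattern at level $j$ *good* if some function with this pattern gives $|e|\le\eta_j$ on $[s_j-4\pi,s_j]$.

Suppose that two such functions $f,\tilde f$ have different patterns at level $j$ but the same record up to $s_j$. Their inputs then agree up to $s_j$. Within $[s_j-4\pi,s_j]$, the reference crosses a cell on which the signs differ. It does so monotonically, on a time interval $I$ of length at most $\pi$. Since $|\dot y_0|\le1$,

$$\Big|\int_I(f-\tilde f)(y_0(t))\,dt\Big|\ge2a_jh_j\int\varphi=12\eta_j.$$

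Subtracting the two state equations bounds the same integral by $4\eta_j+2\pi\eta_j<12\eta_j$, a contradiction.

There are thus at most $\mathrm e^{Cs_j^2}$ good patterns among the $2^{s_j^3}$ patterns at level $j$. At every large level, choose a pattern that is not good. For the resulting $f$, we have $|e|>\eta_j$ somewhere in $[s_j-4\pi,s_j]$ for all large $j$. Since $\mathrm e^{cs_j}\eta_j\to\infty$ for every $c>0$, the claim follows.

*2) Second-order followers.* This is an instance of pathological sampling [22]. Let $\omega=2\pi/T$, and take the drifts $-\omega^2X$ and $-\omega^2X+\omega^2$. Under a common input, their solutions differ by $1-\cos\omega t$. This difference and its derivative vanish on $\Xi$. By induction over the samples, the controller applies the same input to both plants. The two errors therefore cannot both tend to zero.

*3) Ramp leader.* Suppose that $e\to0$ for every $f\in C^\infty$ with $|f|,|f'|\le1$. Put $c=\frac12\mathrm e^{-D}\int_0^D\varphi>0$, $f_0=0$ and $\sigma_0=0$. Given a compactly supported $f_j$ and a time $\sigma_j$, let $X$ be the closed-loop solution for $f_j$.

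Choose $a$ so that $a-1$ lies above the support of $f_j$ and above $X([0,\sigma_j])$. Let $s$ be the first time at which $X=a$. Since $X(t)-t\to0$, letting $a\to\infty$ gives $s\to\infty$ and $X(s+t)-a\to t$ uniformly for $t\in[0,D]$.

Let $\tilde X$ be the closed-loop solution for $f_{j+1}=f_j+\varphi(\cdot-a)$. It agrees with $X$ up to time $s$, so the same input acts on both plants up to time $s+D$. For large $a$, comparison gives $\tilde X\ge X\ge a-1$ on $[s,s+D]$. There the difference $\zeta=\tilde X-X$ satisfies

$$\dot\zeta=\varphi(\tilde X-a)\ge\varphi(X-a)-\zeta.$$

Hence $\zeta(s+D)\ge2c-o(1)$ as $a\to\infty$. Fix $a$ so large that the tracking error of $\tilde X$ at $\sigma_{j+1}=s+D$ is at least $c$.

The bumps have disjoint supports that tend to infinity. Thus $f=\lim f_j$ is smooth and satisfies $|f|,|f'|\le1$. Its closed-loop solution agrees with that of $f_j$ on $[0,\sigma_j]$, because the later bumps are not reached by then. Therefore $e(\sigma_j)\ge c$ for all $j\ge1$, while $\sigma_j\to\infty$. This is a contradiction. ∎
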